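\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\RE}{RE}
\DeclareMathOperator{\sign}{sign}

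\title{Entry Quantiles Determine the Worst-Case\\
Restricted Eigenvalues of I.I.D.\ Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent counterexamples with dependent coordinates show that a small-ball
condition does not imply the restricted-eigenvalue bound $c_1n-c_2w(A)^2$,
where $w(A)$ is the Gaussian width. We find the bound that holds instead for
an $n\times p$ matrix with i.i.d.\ entries of any centered unit-variance law.
The constant $c_2$ must be multiplied by an explicit factor $\sigma^2(n,p)$
computed from the quantiles of one entry. One family of polyhedral cones,
independent of the law, shows that this factor is optimal up to constants.
This holds in dimension $p$ under a doubling condition on the quantiles, and
in dimension $O(p)$ for every law.

For symmetric entries with $\Pp(\abs\xi>t)\sim\gamma t^{-q}$, $q>2$, we also
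compute the exact limit of the worst-case restricted eigenvalue throughout
the regime in which $n$ and $\sigma$ tend to infinity. In particular, the
smallest width of a set that meets the kernel with high probability is
asymptotic to
\[
 \kappa\,\Gamma(1+1/q)\,\frac{n\sqrt{2\log(p/n)}}{(\gamma p)^{1/q}},
\]
where $\kappa$ is the $L_1$ Khintchine constant of the entry law.
\end{abstract}

\section{Introduction}

For $X\in\R^{n\times p}$ and a nonempty set $A\subset\Sph^{p-1}$, write
\[
 \RE(X,A):=\inf_{u\in A}\norm{Xu}_2^2,\qquad
 w(A):=\E\sup_{u\in A}\ip gu,\quad g\sim N(0,I_p).
\]
When $A$ is the spherical section of a descent cone, $\RE(X,A)$ governs the
stability of the corresponding regularized estimator. Independent isotropic
sub-Gaussian rows satisfy, with high probability,
\begin{equation}\label{eq:colt}
 \RE(X,A)\ge c_1n-c_2w(A)^2 .
\end{equation}
Banerjee, Chen, and Sivakumar \cite{BCS} asked whether \eqref{eq:colt}
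survives when a row $Z$ is only known to satisfy the small-ball condition
$\Pp(\abs{\ip Zv}\ge\alpha\norm v_2)\ge\beta$.

Zhao \cite{Zhao} showed that it does not. In dimension $4^n+1$, that paper
constructs an anisotropic row law with polynomial tails and
$(\alpha,\beta)=(1/\sqrt2,1/12)$, together with a polyhedral cone section of
width less than $2$ that meets $\ker X$ with high probability. Fu, Xu,
Zhang, and Tao \cite{Fu} obtained failure at constant width on every sample
path, for $n\le p/2$ in general and for $n\lesssim\sqrt{p/\log p}$ with
isotropic rows. Both papers use dependent coordinates, and design the row
law together with the cone. For independent entries, Lecu\'e and Mendelson
\cite[Theorems C and C$'$]{LM} had earlier built dimension-dependent spiky
laws for which basis pursuit fails on $1$-sparse vectors. The cone in that
example has width of order $\sqrt{\log p}$.

Positive results beyond the sub-Gaussian case include those for sparse
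recovery \cite{LM,DLR}, for unconditional sets under logarithmically many
sub-Gaussian moments \cite{Men16}, and for $n$ proportional to $p$
\cite{OT}. For exponential tails, the width comparison in \cite{SBR} leads
to the sufficient sample size $w(A)^2\log p$.

These results do not say how many rows a \emph{given} heavy-tailed law needs
in order to handle every set of a given width. We answer that question for
i.i.d.\ entries. Theorem~\ref{thm:general} identifies the optimal
coefficient of $w(A)^2$, up to constants, for every centered unit-variance
law. For exponential tails, for instance, the correct sample size is
$w^2+w\sqrt{\log p}$. Theorem~\ref{thm:exact} removes the unspecified
constants for power-law tails. It gives the limiting worst-case restricted
eigenvalue and a sharp phase transition. As a special case, the failure
found in \cite{Zhao} occurs with the same width bound and small-ball
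constants for isotropic rows with i.i.d.\ coordinates of one fixed law, in
dimension of order $(n\sqrt{\log n})^3$. That order is optimal for this law.

\paragraph{Status and scope.}
Several ingredients are borrowed. Narrow cones around a fixed axis appear in
\cite{Zhao,Fu}, and cancellation by spiky columns comes from \cite{LM}. Our
lower bounds on $\RE$ follow the small-ball method \cite{Men15,KM}. The
sorted $\ell_1$ norm is that of \cite{BBSC}. Representing a vector cheaply
by random columns is a quotient property, studied for the $\ell_1$ norm and
heavy tails in \cite{GKKMR}. To our knowledge, the optimal coefficient, the
extremality of a single family of cones, and the exact power-law limit are
new. Section~\ref{sec:limits} lists what is not claimed.

\section{The question and its sharp form for independent entries}

Throughout, $\E\xi=0$, $\E\xi^2=1$, and $\mu:=\E\abs\xi$. The entries of $X$
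are independent copies of $\xi$, its rows are $Z_i$, and its columns are
$X_j$. The rows satisfy the small-ball condition with
$(\alpha,\beta)=(\mu/6,\mu^2/36)$ by Lemma~\ref{lem:sb}. Conversely, any
small-ball pair obeys $\alpha\beta\le\mu$. Constants that depend only on a
lower bound for $\mu$ are therefore uniform in the sense of \cite{Zhao}.

\begin{definition}[Inflation factor]
For $0<\theta\le1$ let
$Q(\theta):=\max\{s\ge0:\Pp(\abs\xi\ge s)\ge\theta\}$. For $1\le n\le p$ put
$L:=\log(ep/n)$. A pair $(k,y)$ is \emph{admissible} if
$k\in\{1,\dots,n\}$, $y\ge1$, and $ky\le L$. Set
\begin{equation}\label{eq:sigma}
 \sigma^2=\sigma^2(n,p):=\max\Bigl\{1,\ \sup_{(k,y)\text{ admissible}}
 \frac{k}{ny}\,Q\Bigl(\frac{ke^{-y}}{n}\Bigr)^2\Bigr\}.
\end{equation}
For $D\ge1$, the law is \emph{$D$-doubling} if $Q(\theta/2)\le DQ(\theta)$
for all $0<\theta\le1/D$.
\end{definition}

Note that $\Pp(\abs\xi>Q(\theta))\le\theta\le\Pp(\abs\xi\ge Q(\theta))$.
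Chebyshev's inequality gives $Q(\theta)^2\le1/\theta$. Since $e^y/y$
increases on $[1,\infty)$,
\begin{equation}\label{eq:sigmamax}
 \sigma^2\le\frac{e^L}{L}=\frac{ep}{nL}.
\end{equation}

For $P\ge2$ and $0<r\le\sqrt P/4$, Section~\ref{sec:construction} defines
the spherical section $A_{P,r}\subset\Sph^{P-1}$ of a closed polyhedral
convex cone. It depends on neither $\xi$ nor $n$, and $w(A_{P,r})\le7r$.

\begin{theorem}[The optimal coefficient]\label{thm:general}
Let $1\le n\le p$, $p\ge2$, and $\sigma=\sigma(n,p)$. There are $c,C>0$,
depending only on a lower bound for $\mu$, with the following properties.
\begin{enumerate}[(i)]
\item If $X$ is $n\times p$, then for every nonempty $A\subset\Sph^{p-1}$,
\[
 \Pp\bigl(\RE(X,A)\ge cn-C\sigma^2w(A)^2\bigr)\ge1-2e^{-cn}.
\]
\item If $X$ is $n\times P$ with $P=\lceil17p\log(4\sigma)\rceil$, then for
$0<r\le\sqrt P/4$,
\[
 \Pp\bigl(\RE(X,A_{P,r})=0\bigr)\ge1-\frac{C\sqrt n}{\sigma r}.
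\]
If $\xi$ is $D$-doubling, this also holds for $P=p$, with $C=C(\mu,D)$.
\item If $0<\eps<1$ and $X$ is $n\times P$ with
$P=\lceil17p\log(4/\eps)\rceil$, then for $0<r\le\sqrt P/4$,
\[
 \Pp\bigl(\RE(X,A_{P,r})\le\eps n\bigr)
 \ge1-\eps-\frac{C(\mu,\eps)\sqrt n}{\sigma r}.
\]
\end{enumerate}
\end{theorem}

When $p/n$ exceeds a constant, $r$ may be taken to be a large multiple of
$\sqrt n/\sigma$. Parts (ii) and (iii) then show that \eqref{eq:colt}, with
any fixed $c_1>0$, forces $c_2\gtrsim\sigma^2$. This holds in dimension $p$
for doubling laws and in dimension $O(p)$ for all laws. Some enlargement of
the dimension is necessary for irregular laws (Appendix~\ref{app:laws}).

\begin{corollary}[Sample sizes]\label{cor:table}
Fix a law whose quantile function has one of the following orders as
$\theta\to0$.
\begin{center}
\begin{tabular}{lll}
\toprule
$Q(\theta)$ & order of $\sigma^2(n,p)$ & $N(w,p)$\\
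\midrule
$\theta^{-1/q}$, $q>2$ & $1+p^{2/q}/(n\log p)$
 & $w^2+w\,p^{1/q}/\sqrt{\log p}$\\
$\log^{1/a}(1/\theta)$, $0<a\le1$ & $1+(\log p)^{2/a-1}/n$
 & $w^2+w(\log p)^{1/a-1/2}$\\
$\log^{1/a}(1/\theta)$, $1\le a\le2$ & $1+((\log p)/n)^{2/a-1}$
 & $w^2+w^a(\log p)^{1-a/2}$\\
\bottomrule
\end{tabular}
\end{center}
There are $c,C>0$, depending on the law, such that the following holds for
large $p$, $n\le p$, and $1\le w\le\sqrt p$. If $n\ge CN(w,p)$, each set $A$
of width at most $w$ has $\RE(X,A)\ge cn$ with probability at least
$1-2e^{-cn}$. If $n\le cN(w,p)$, then $A_{p,w/7}$ meets $\ker X$ with
probability at least $0.99$.
\end{corollary}

The first row of the table can be made exact. Suppose that
\begin{equation}\label{eq:power}
 \xi\text{ is symmetric},\qquad
 t^q\,\Pp(\abs\xi>t)\to\gamma\in(0,\infty)\text{ as }t\to\infty,\qquad q>2.
\end{equation}
For a unit vector $v$ of any finite length, let $S_v:=\sum_jv_j\xi_j$, where
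the $\xi_j$ are independent copies of $\xi$. Let $\Omega$ be independent of
them, with $\Pp(\Omega>z)=e^{-z^q}$ for $z\ge0$. We use the Huber function
\begin{equation}\label{eq:huber}
 h(b,s):=\min_{z\in\R}\{(b-z)^2+2s\abs z\}=b^2-(\abs b-s)_+^2,\qquad s\ge0.
\end{equation}
For $x>0$ define
\[
 \Psi_v(x):=\sup_{\tau\ge0}\bigl\{\E h(S_v,\tau\Omega)-2\tau x\bigr\},\qquad
 \Psi(x):=\inf_v\Psi_v(x),
\]
and put $\kappa:=\inf_v\E\abs{S_v}>0$ and $x_*:=\kappa\,\Gamma(1+1/q)$.

\begin{theorem}[The exact worst case for power laws]\label{thm:exact}
Assume \eqref{eq:power}, and let $n,p\to\infty$ with $n\log p=o(p^{2/q})$.
Fix $x,\eps>0$ and set
\[
 w_x:=x\,\frac{n\sqrt{2\log(p/n)}}{(\gamma p)^{1/q}}.
\]
\begin{enumerate}[(i)]
\item Uniformly over $A\subset\Sph^{p-1}$ with $w(A)\le w_x$, we have
$\Pp(\RE(X,A)\ge(\Psi(x)-\eps)n)\to1$.
\item There are deterministic spherical sections $A$ of polyhedral convex
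cones with $w(A)\le w_x$ and $\Pp(\RE(X,A)\le(\Psi(x)+\eps)n)\to1$.
\item If $x<x_*$, then $\Psi(x)>0$. If $x>x_*$, the sets in (ii) can be
chosen so that $\Pp(\RE(X,A)=0)\to1$.
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor:table}, the hypothesis $n\log p=o(p^{2/q})$ is
equivalent to $\sigma\to\infty$. It thus describes the whole regime in which
\eqref{eq:colt} fails by an unbounded factor.

\begin{corollary}[A sharp transition at fixed width]\label{cor:transition}
Assume \eqref{eq:power}, fix $w>0$ and $0<\eps<1$, and put
\[
 n_*:=\frac{w\,(\gamma p)^{1/q}}
 {\kappa\,\Gamma(1+1/q)\sqrt{2(1-1/q)\log p}}.
\]
Let $p\to\infty$. If $n\ge(1+\eps)n_*$, each set of width at most $w$ misses
$\ker X$ with probability tending to one. If $n\le(1-\eps)n_*$, some
polyhedral cone section of width at most $w$ meets $\ker X$ with probability
tending to one.
\end{corollary}

For a direct comparison with \cite{Zhao}, take $\xi=HG/\sqrt3$. Here $G$ is
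standard normal, and $H$ is independent of $G$ with $\Pp(H\ge t)=t^{-3}$ for
$t\ge1$. This law has unit variance and infinite fourth moment, and it
satisfies \eqref{eq:power} with $q=3$. Given the multipliers, $\ip Zv$ is
Gaussian with variance at least $\norm v_2^2/3$. Hence
\[
 \Pp\bigl(\abs{\ip Zv}\ge\norm v_2/\sqrt2\bigr)
 \ge\Pp\bigl(\abs G\ge\sqrt{3/2}\bigr)>1/12 .
\]
Corollary~\ref{cor:transition}, with any fixed $w<2$, now gives the example
announced in the introduction.

\section{Construction}\label{sec:construction}

For $t\in\R^P$, let $t_1^*\ge\dots\ge t_P^*$ be the absolute values of its
coordinates in decreasing order. The sorted $\ell_1$ norm is
\[
 \norm t_*:=\sum_{j=1}^P\lambda_jt_j^*,\qquad
 \lambda_j:=\sqrt{\log(eP/j)}.
\]
Its unit ball $B_*$ is a polytope, and $\norm t_2\le\norm t_1\le\norm t_*$.
Put $d:=\lfloor P/2\rfloor\ge P/3$ and define
\[
 u_0:=\frac1{\sqrt d}\sum_{j=1}^de_j,\qquad
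 A_{P,r}:=\cone(u_0+rB_*)\cap\Sph^{P-1}.
\]
If $r\le\sqrt P/4$ and $t\in rB_*$, then
\begin{equation}\label{eq:half}
 \norm{u_0+t}_2\ge\ip{u_0}{u_0+t}\ge1-r/\sqrt d\ge\tfrac12 .
\end{equation}
So $A_{P,r}$ meets $\ker X$ as soon as $Xu_0=Xt$ for some $t\in rB_*$.

We call columns $1,\dots,d$ the \emph{anchor block} and columns
$d+1,\dots,2d$ the \emph{working block}. The cost of reproducing
$b\in\R^n$ from the working block is
\[
 \cK(b):=\min\bigl\{\norm t_*+\norm{Xt-b}_2:
 t\text{ is supported on the working block}\bigr\}.
\]
This is a random norm on $\R^n$. It is independent of the anchor block and
satisfies $\cK(b)\le\norm b_2$.

\section{Proofs}

\subsection{Standard tools}

We use the following facts; see \cite{LT,Ver,BLM}. The width $w(T)$ of any
bounded set $T$ is defined as above.
\begin{enumerate}[label=(T\arabic*)]
\item \emph{Symmetrization and contraction.} For i.i.d.\ integrable vectors
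$V_i$, independent signs $\eps_i$, and a $1$-Lipschitz function $f$,
\[
 \E\sup_{t\in T}\sum_i\bigl(f(\ip{V_i}t)-\E f(\ip{V_i}t)\bigr)
 \le2\,\E\sup_{t\in T}\sum_i\eps_i\ip{V_i}t .
\]
\item \emph{Sudakov minoration.} The set $A$ has a $\rho$-net
$\cN\subset A$ with $\log\abs\cN\le Cw(A)^2/\rho^2$.
\item \emph{Sub-Gaussian comparison.} If $Y$ has independent centered
coordinates of sub-Gaussian norm at most $K$, then
$\E\sup_{t\in T}\ip Yt\le CKw(T)$.
\item \emph{Sudakov--Fernique inequality.}
$\E\sup_{u\in A}\sum_jg_j\abs{u_j}\le w(A)$.
\item \emph{Bounded differences.} Suppose that a function of $n$
independent variables changes by at most $B$ when one variable is changed.
Then each one-sided deviation of size $s$ from its mean has probability at
most $\exp(-2s^2/(nB^2))$.
\end{enumerate}
Write $\phi_B(z):=\min\{\abs z,B\}$ and $\phi:=\phi_1$.

\begin{lemma}[Small-ball constants]\label{lem:sb}
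Let $V$ have i.i.d.\ centered coordinates $\zeta$ with $\E\zeta^2\le1$ and
$\E\abs\zeta\ge\mu'>0$. For every unit vector $u$,
\[
 \Pp(\abs{\ip Vu}\ge\mu'/6)\ge\mu'^2/36,\qquad
 \E\phi(\ip Vu)\ge\mu'^3/216.
\]
\end{lemma}

\begin{proof}
Let $V'$ be an independent copy of $V$. Khintchine's inequality, with its
optimal constant $1/\sqrt2$, and Jensen's inequality give
\[
 2\,\E\abs{\ip Vu}\ge\E\abs{\ip{V-V'}u}
 \ge\frac1{\sqrt2}\,\E\Bigl(\sum_ju_j^2(V_j-V_j')^2\Bigr)^{1/2}
 \ge\frac{\E\abs{V_1-V_1'}}{\sqrt2}\ge\frac{\mu'}{\sqrt2}.
\]
Thus $\E\abs{\ip Vu}\ge\mu'/3$. Now apply the Paley--Zygmund inequality to
$\abs{\ip Vu}$.
\end{proof}

\subsection{The corrected Gaussian-width bound}

The next proof shows that a column sum has sub-Gaussian tails down to
probability $e^{-L}$. That step is close in spirit to Lata{\l}a's moment
estimates \cite{Lat}.

\begin{lemma}[Local oscillation]\label{lem:osc}
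Let $n\le p$ and $K\ge\sqrt n$. Let $\zeta$ be symmetric, with
$\E\zeta^2\le1$, $\abs\zeta\le K\sqrt L$, and
\begin{equation}\label{eq:tailhyp}
 \Pp\bigl(\abs\zeta>K\sqrt{y/k}\bigr)\le4ke^{-y}/n
 \quad\text{for all admissible }(k,y).
\end{equation}
Let $V_1,\dots,V_n\in\R^p$ have independent entries distributed as $\zeta$.
If $T\subset\rho B_2^p$, then, with an absolute constant $C$,
\[
 \E\sup_{t\in T}\sum_{i=1}^n\abs{\ip{V_i}t}
 \le CK\bigl(w(T)+\rho\sqrt n\bigr).
\]
\end{lemma}

\begin{proof}
Fix $\ell\in[1,L]$, and put $\eta:=\abs\zeta\sqrt\ell/K$ and
$z_0:=\max\{2,\ell/n\}$. We claim that
\[
 \Pp(\eta>z)\le4(\ell/n)e^{-z/2}\qquad(z\ge z_0).
\]
If $z\le\ell$, take $k=\lceil\ell/z\rceil\le n$ and $y=\ell/k\in[z/2,z]$.
This pair is admissible, $k\le\ell$, and \eqref{eq:tailhyp} reads
$\Pp(\eta>y)\le4ke^{-y}/n$. If $\ell<z\le\sqrt{\ell L}$, take $k=1$ and
$y=z^2/\ell\ge z$. For $z>\sqrt{\ell L}$ the probability is zero. This
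proves the claim.

Integrating the tail gives
\[
 \E\cosh(\eta/4)\le\E\cosh\bigl(\min\{\eta,z_0\}/4\bigr)+2\ell/n
 \le e^{\ell/n}+2\ell/n\le e^{3\ell/n}.
\]
When $z_0=2$, the middle step uses $\cosh z\le1+z^2$ on $[0,1]$ and
$\E\eta^2\le\ell/n$. Let $S$ be a sum of $n$ independent copies of $\zeta$.
By symmetry and Markov's inequality,
\[
 \Pp(\abs S>s)\le2\exp\bigl(3\ell-s\sqrt\ell/(4K)\bigr)
 \qquad(1\le\ell\le L).
\]
The choice $s=24K\sqrt\ell$ shows that the symmetric variable
$S':=S\one_{\{\abs S\le24K\sqrt L\}}$ has sub-Gaussian norm at most $CK$.
For $s\ge24K\sqrt L$, the choice $\ell=L$ gives
$\Pp(\abs S>s)\le2e^{-s\sqrt L/(8K)}$. Hence
\[
 \E(S-S')^2\le CK^2Le^{-3L}\le CK^2n/p.
\]

The coordinates of $\sum_i\eps_iV_i$ are independent copies of $S$. Apply
(T3) to their truncated parts and Cauchy--Schwarz to the remainders:
\[
 \E\sup_{t\in T}\sum_i\eps_i\ip{V_i}t\le CKw(T)+C\rho K\sqrt n.
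\]
Finally, use (T1) and
$\sum_i\E\abs{\ip{V_i}t}\le n\rho\le K\rho\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
We may assume $n\ge n_0(\mu)$, since otherwise a small $c$ makes the
statement trivial. Put $K:=\sigma\sqrt n$. By \eqref{eq:sigma},
\[
 \Pp\bigl(\abs\xi>K\sqrt{y/k}\bigr)\le ke^{-y}/n
\]
for all admissible pairs. In particular,
$\Pp(\abs\xi>K\sqrt L)\le1/(ep)$.

Call a row \emph{good} if all its entries lie in $[-K\sqrt L,K\sqrt L]$.
Each row is good with probability greater than $1/2$. So, with probability
at least $1/2$, at least $n/2$ rows are good. Given the set of good rows,
their entries are independent copies of $\tilde\xi$, the variable $\xi$
conditioned on $\abs\xi\le K\sqrt L$.

Let $m:=\lfloor n/4\rfloor$, and let $V_1,\dots,V_m$ be the half-differences
of $m$ disjoint pairs of good rows. Their entries have the law of
$\zeta=(\tilde\xi-\tilde\xi')/2$, which satisfies the hypotheses of
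Lemma~\ref{lem:osc}. Also
$\E\abs\xi\one_{\{\abs\xi>K\sqrt L\}}\le(ep)^{-1/2}$, so
\[
 \E\abs\zeta\ge\tfrac12\bigl(\E\abs{\tilde\xi}-\abs{\E\tilde\xi}\bigr)
 \ge\tfrac12\bigl(\mu-2(ep)^{-1/2}\bigr)\ge\mu/4 .
\]

Set $F:=\inf_{u\in A}\sum_{i\le n}\phi(\ip{Z_i}u)$. Take a $\rho$-net $\cN$
from (T2), and put $T:=(A-A)\cap\rho B_2^p$, so that $w(T)\le2w(A)$. Since
$\phi(z)+\phi(z')\ge\phi((z-z')/2)$,
\begin{align*}
 2\,\E F
 &\ge\E\min_{\pi\in\cN}\sum_{i\le m}\phi(\ip{V_i}\pi)
   -\E\sup_{t\in T}\sum_{i\le m}\abs{\ip{V_i}t}\\
 &\ge cn-C\sqrt n\,w(A)/\rho-CK\bigl(w(A)+\rho\sqrt n\bigr).
\end{align*}
The second line uses Lemma~\ref{lem:sb}, Hoeffding's maximal inequality, and
Lemma~\ref{lem:osc}. Choosing $\rho=c'/\sigma$ with $c'$ small yields
$\E F\ge c_0n-C\sigma\sqrt n\,w(A)$. By (T5), with probability at least
$1-e^{-c_0^2n/2}$,
\[
 \sqrt{\RE(X,A)}\ge F/\sqrt n\ge\tfrac12c_0\sqrt n-C\sigma w(A).
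\]
The result follows from $(a-b)_+^2\ge a^2/2-b^2$ for $a,b\ge0$.
\end{proof}

\subsection{Geometry of the cone}

\begin{lemma}[Interpolation and width]\label{lem:width}
For every $\ell\ge0$ and $t\in\R^P$,
\begin{equation}\label{eq:interp}
 \norm t_*\le\sqrt\ell\,\norm t_1+\sqrt{eP}\,e^{-\ell/2}\norm t_2 .
\end{equation}
Moreover, $w(B_*)\le5/2$ and $w(A_{P,r})\le7r$.
\end{lemma}

\begin{proof}
With $a:=ePe^{-\ell}$,
\[
 \sum_j(\lambda_j-\sqrt\ell)_+^2\le\sum_j\log_+(a/j)
 \le\int_0^a\log(a/z)\,dz=a.
\]
Cauchy--Schwarz now gives \eqref{eq:interp}.

Next let $Y:=P^{-1}\sum_je^{g_j^2/4}$, so that $Y\ge1$ and $\E Y=\sqrt2$.
Then $(g_j^*)^2\le4\log(PY/j)\le4\lambda_j^2Y$. It follows that
$w(B_*)\le\E\max_jg_j^*/\lambda_j\le2^{5/4}<5/2$.

Finally, let $t\in rB_*$. By \eqref{eq:half},
$\bigl|\norm{u_0+t}_2^{-1}-1\bigr|\le2r$, and therefore
\[
 \frac{\ip g{u_0+t}}{\norm{u_0+t}_2}
 \le\ip g{u_0}+2r\abs{\ip g{u_0}}+2r\sup_{t'\in B_*}\ip g{t'}.
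\]
Taking expectations gives $w(A_{P,r})\le7r$.
\end{proof}

The following lemma is a consequence of the usual small-ball bound on the
least singular value \cite{KM}.

\begin{lemma}[Removing a Euclidean residual]\label{lem:clean}
There are $c,C,C_1$, depending on $\mu$, such that the following holds if
$X$ is $n\times P$ with $P\ge C_1n$. With probability at least $1-e^{-cP}$,
every $b\in\R^n$ equals $Xt$ for some $t$ with $\norm t_*\le C\norm b_2$. On
the same event, one can also achieve $\norm t_*\le C\cK(b)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:sb} and (T1), applied to the columns, give
\[
 \E\inf_{a\in\Sph^{n-1}}\sum_{j\le P}\phi(\ip{X_j}a)
 \ge\mu^3P/216-2\sqrt{nP}.
\]
By (T5), with probability at least $1-e^{-cP}$ we have
$\norm{X^\top a}_2\ge c\sqrt P$ for all unit $a$. The least-norm solution of
$Xt=b$ then has $\norm t_2\le\norm b_2/(c\sqrt P)$. Apply \eqref{eq:interp}
with $\ell=0$. For the last assertion, apply the first one to the residual
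in the definition of $\cK(b)$.
\end{proof}

Until the end of Section~\ref{sec:complete}, $X$ is $n\times P$ with
$P\ge p$, and $L':=\log(eP/n)$. Taking $\ell=L'$ in \eqref{eq:interp} gives
\begin{equation}\label{eq:interp2}
 \norm t_*\le\sqrt{L'}\,\norm t_1+\sqrt n\,\norm t_2 .
\end{equation}

\begin{lemma}[Trimming the axis]\label{lem:anchor}
There are $t_0\in\R^P$ and $b\in\R^n$, determined by the anchor block, such
that $Xu_0=Xt_0+b$, $\E\norm{t_0}_*\le6\sqrt n/\sigma$, and $\E b_i^4\le15$
for all $i$.
\end{lemma}

\begin{proof}
Let $J:=\{j\le d:\norm{X_j}_\infty>\sqrt d\}$ and
$t_0:=d^{-1/2}\sum_{j\in J}e_j$. Chebyshev's inequality gives
$\E\abs J\le n$. By \eqref{eq:interp2}, the inequality $L'/P\le L/p$, and
\eqref{eq:sigmamax},
\[
 \E\norm{t_0}_*\le2n\sqrt{L'/d}\le2n\sqrt{3L/p}\le6\sqrt n/\sigma .
\]
The coordinate $b_i$ is the sum of the $d$ i.i.d.\ variables
$W_j:=d^{-1/2}X_{ij}\one_{\{j\notin J\}}$. These satisfy $\abs{W_j}\le1$ and
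$\E W_j^2\le1/d$. Because $\E\xi=0$, they also satisfy
$\abs{\E W_j}\le d^{-1/2}\E\abs\xi\one_{\{\abs\xi>\sqrt d\}}\le1/d$. In the
expansion of $\E b_i^4$, each of the $15$ partitions of four indices
therefore contributes at most $1$.
\end{proof}

\subsection{Two ways to cancel a vector}

The first method weights each column by a density that favors several large
entries at once. We allow one tilted coordinate in each group of rows. This
keeps the second moment of the density at $e^{O(ky)}$.

\begin{lemma}[Several large entries in a column]\label{lem:tilt}
Let $(k_0,y)$ be admissible with $y\le L/4$, and suppose that
$s:=Q(k_0e^{-y}/n)>0$. If $b\in[0,1]^n$ is deterministic and has $m$ nonzero
coordinates, then, with an absolute constant $C$,
\[
 \E\cK(b)\le\frac Cs\sqrt{\frac{mny}{k_0}}.
\]
\end{lemma}

\begin{proof}
Assume $m\ge1$. Replacing $X$ by $-X$ does not change $\cK$, so we may
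assume that $\theta:=\Pp(\xi\ge s)\ge k_0e^{-y}/(2n)$. Put
\[
 k:=\max\{1,\lfloor k_0/4\rfloor\},\qquad a_0:=\lceil n/k\rceil,\qquad
 \Delta_0:=1+\frac1{a_0\theta}.
\]
Then $4ky\le L$ and $n/k_0\le a_0\le\min\{n,16n/k_0\}$. Consequently,
\begin{equation}\label{eq:Delta}
 \Delta_0\le1+2e^y\le e^{2y},\qquad \Delta_0^{k+1}\le e^L\le3ed/n .
\end{equation}
Let $a:=\min\{m,a_0\}$, $\nu:=\lceil m/a\rceil$, and
$\Delta:=1+1/(a\theta)$. We have
\begin{equation}\label{eq:groups}
 \nu\le k,\qquad a\nu\le2m,\qquad m\Delta\le n\Delta_0,\qquad
 a\Delta^\nu\le a_0\Delta_0^\nu .
\end{equation}
These are immediate if $m\ge a_0$. If $m<a_0$, then $\nu=1$ and
$a\Delta=m+1/\theta\le a_0\Delta_0$, which gives the same conclusions.

Partition the support of $b$ into $\nu$ groups $G$ of size at most $a$. Let
$\chi:=\theta^{-1}\one_{[s,\infty)}$ and $\bar s:=\E\xi\chi(\xi)\ge s$. For
$z\in\R^n$ define
\[
 f_G(z):=1+\frac1a\sum_{i\in G}b_i\bigl(\chi(z_i)-1\bigr)\ge0,\qquad
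 f:=\prod_Gf_G .
\]
When $z$ is a random column, the factors are independent, and
\[
 \E f_G=1,\qquad \E f_G^2\le\Delta,\qquad \E[f(z)z]=(\bar s/a)\,b .
\]
For $i\in G$ we have $0\le f_G\le f_{G\setminus\{i\}}+\Delta-1$, and the
right side is independent of $z_i$. Thus
$\E f_G^2z_i^2\le\Delta+\Delta^2-1\le2\Delta^2$, and
\[
 \E f(z)^2\norm z_2^2\le(n+2m\Delta)\Delta^\nu\le3n\Delta_0\Delta^\nu .
\]

Set $t_j:=af(X_j)/(d\bar s)$ on the working block and $t_j:=0$ elsewhere.
Then $Xt$ is a sum of $d$ i.i.d.\ vectors, and $\E Xt=b$. By
\eqref{eq:Delta} and \eqref{eq:groups},
\[
 \E\norm{Xt-b}_2^2\le\frac{3aa_0n\Delta_0^{\nu+1}}{ds^2}
 \le\frac{9e\,aa_0}{s^2},\qquad
 \E\norm t_1\le\frac as,\qquad
 \E\norm t_2^2\le\frac{aa_0\Delta_0^\nu}{ds^2}.
\]
Now use \eqref{eq:interp} with $\ell=\nu\log\Delta_0\le2\nu y$:
\[
 \E\cK(b)\le\frac Cs\bigl(a\sqrt{\nu y}+\sqrt{aa_0}\bigr)
 \le\frac Cs\sqrt{ma_0y}.
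\]
Since $a_0\le16n/k_0$, the lemma follows.
\end{proof}

The second method uses only the largest entry of each row.

\begin{lemma}[Row maxima]\label{lem:max}
Let $R_i$ be the largest absolute entry of row $i$ in the working block. Fix
$s>0$ and put $\varsigma^2:=\E R_1^{-2}\one_{\{R_1\ge s\}}$. For
deterministic $b\in\R^n$, the vector $b':=(b_i\one_{\{R_i\ge s\}})_{i\le n}$
satisfies
\[
 \E\cK(b')\le5\varsigma\sqrt{nL'}\,\norm b_2 .
\]
\end{lemma}

\begin{proof}
Let $J_i$ be the position of the maximum, with ties broken uniformly and
independently across rows. Put $t^{(i)}:=b_ie_{J_i}/X_{iJ_i}$ if $R_i\ge s$,
and $t^{(i)}:=0$ otherwise. Let $t:=\sum_it^{(i)}$.

The vectors $t^{(i)}$ are independent, with
$\E\norm{t^{(i)}}_2^2=\varsigma^2b_i^2$. Exchangeability of the columns
gives $\norm{\E t^{(i)}}_2\le\varsigma\abs{b_i}/\sqrt d$. Since $n\le3d$,
every set $I$ of rows satisfies
\[
 \E\Bigl\lVert\sum_{i\in I}t^{(i)}\Bigr\rVert_2^2
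 \le\varsigma^2\norm b_2^2+\varsigma^2\norm b_1^2/d
 \le4\varsigma^2\norm b_2^2 .
\]
Also $\E\norm t_1\le\varsigma\sqrt n\norm b_2$. By \eqref{eq:interp2},
$\E\norm t_*\le3\varsigma\sqrt{nL'}\norm b_2$. Finally,
\begin{equation}\label{eq:cross}
 (Xt-b')_i=\ip{Z_i}{t-t^{(i)}},
\end{equation}
where $Z_i$ is isotropic and independent of $t-t^{(i)}$. Hence
$\E\norm{Xt-b'}_2^2\le4n\varsigma^2\norm b_2^2$.
\end{proof}

\subsection{Optimality of the inflation factor}\label{sec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii) and (iii)]
By \eqref{eq:sigmamax} and $r\le\sqrt P/4$, we have
$\sqrt n/(\sigma r)\ge2n/P$. After enlarging $C$, the statements are
therefore trivial if $P<C_1n$. Otherwise the exceptional probability
$e^{-cP}$ in Lemma~\ref{lem:clean} is at most $C\sqrt n/(\sigma r)$, so it
can be absorbed into the stated bounds.

Take $t_0,b$ from Lemma~\ref{lem:anchor}, and note that
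$\E\norm b_2^2\le4n$. We first find a decomposition $b=b'+b''$ with
\begin{equation}\label{eq:split}
 \E\cK(b')\le C\sqrt{\frac{L'}L}\,\frac{\sqrt n}\sigma,\qquad
 \E\norm{b''}_2^2\le4ne^{-d/(ep)} .
\end{equation}
If $\sigma=1$, take $b''=0$. Otherwise choose an admissible pair $(k_0,y)$
at which the expression in \eqref{eq:sigma} is at least $\sigma^2/2$. We
apply the two cancellation lemmas conditionally on the anchor block.

\emph{Case $y\le L/4$.} Write each of $b_+$ and $b_-$ as the sum, over
integers $j\ge0$, of the layers $\min\{(b_\pm-j)_+,1\}\in[0,1]^n$. Layer $j$
has at most $m_j:=\#\{i:\abs{b_i}>j\}$ nonzero coordinates. Since $m_0\le n$
and $\E m_j\le15n/j^4$ for $j\ge1$, we get
$\sum_j\E\sqrt{m_j}\le C\sqrt n$. Lemma~\ref{lem:tilt} and the triangle
inequality give $\E\cK(b)\le C\sqrt n/\sigma$. Again take $b''=0$.

\emph{Case $y>L/4$.} Here $k_0\le3$ and
$k_0e^{-y}/n\ge\theta_0:=1/(ep)$. Therefore
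\begin{equation}\label{eq:top}
 Q(\theta_0)^2\ge\sigma^2nL/24 .
\end{equation}
Apply Lemma~\ref{lem:max} with $s=Q(\theta_0)$. Then $\varsigma\le1/s$ and
$\Pp(R_i<s)\le e^{-d\theta_0}$, which proves \eqref{eq:split}.

\emph{Part (ii), general laws.} The choice of $P$ gives
$e^{-d/(ep)}\le(4\sigma)^{-2}$. It also gives $L'\le CL$, because
$\log\sigma\le L/2$. By \eqref{eq:split},
\begin{equation}\label{eq:cost}
 \E\cK(b)\le C\sqrt n/\sigma .
\end{equation}
On the event of Lemma~\ref{lem:clean}, $Xu_0=Xt$ for some $t$ with
$\norm t_*\le\norm{t_0}_*+C\cK(b)$. By Markov's inequality, this bound
exceeds $r$ with probability at most $C\sqrt n/(\sigma r)$. When it does
not, the normalization of $u_0-t$ lies in $A_{P,r}\cap\ker X$.

\emph{Part (ii), doubling laws.} Now $P=p$ and $L'=L$. Only the case $y>L/4$
of \eqref{eq:cost} needs a new argument. If $ep<D$, then $\sigma^2\le D$,
and \eqref{eq:cost} follows from $\cK(b)\le\norm b_2$. Otherwise put
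$\theta_j:=2^j\theta_0$, let $J$ be the largest index with
$\theta_J\le1/D$, and take $s=Q(\theta_J)$ in Lemma~\ref{lem:max}. For
$0\le j\le J$,
\[
 Q(\theta_j)\ge D^{-j}Q(\theta_0),\qquad
 \Pp(R_i<Q(\theta_j))\le e^{-d\theta_j}\le e^{-2^j/9}.
\]
It follows that
\[
 \varsigma^2\le Q(\theta_0)^{-2}\Bigl(1+\sum_{j\ge0}D^{2j+2}e^{-2^j/9}\Bigr),
 \qquad
 \Pp(R_i<s)\le e^{-p/(6D)}\le\frac{6eD}{\sigma^2}.
\]
Together with \eqref{eq:top} and $\cK(b)\le\cK(b')+\norm{b-b'}_2$, these
bounds prove \eqref{eq:cost} with a constant depending on $D$.

\emph{Part (iii).} In this case $e^{-d/(ep)}\le\eps^2/16$ and
$L'\le C(\eps)L$. As above, $Xu_0-b''=Xt$ for some $t\in rB_*$, except with
probability $C(\mu,\eps)\sqrt n/(\sigma r)$. Then \eqref{eq:half} gives
$\RE(X,A_{P,r})\le4\norm{b''}_2^2$. The right side has mean at most
$\eps^2n$, so it exceeds $\eps n$ with probability at most $\eps$.
\end{proof}

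\subsection{Power laws: the bound for every set}

From now on assume the hypotheses of Theorem~\ref{thm:exact}, and put
$M:=(\gamma p)^{1/q}$. Then
\[
 \log(p/n)\sim L\asymp\log p,\qquad nL=o(M^2),\qquad M=o(\sqrt p).
\]
If $R$ is the maximum of $p-O(1)$ independent copies of $\abs\xi$, then
$\Pp(R\le M/z)\to e^{-z^q}$. Thus $M/R$ converges in law to $\Omega$. Note
that $\E\Omega=\Gamma(1+1/q)\le1$ and $\E\Omega^2=\Gamma(1+2/q)\le1$.

We will use the derivatives
\begin{equation}\label{eq:hder}
 \abs{\partial_bh}=2\min\{\abs b,s\},\qquad \partial_sh=2(\abs b-s)_+ .
\end{equation}
Since $\E h(S_v,\tau\Omega)\le1$, the supremum defining $\Psi_v(x)$ is
attained at some $\tau_v\in[0,1/(2x)]$. In particular, $\Psi_v$ is
continuous on $(0,\infty)$. At $\tau_v$,
\begin{equation}\label{eq:kkt}
 \E\,\Omega(\abs{S_v}-\tau_v\Omega)_+\le x,\qquad
 \Psi_v(x)=\E\min\{\abs{S_v},\tau_v\Omega\}^2 .
\end{equation}
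Indeed, the first relation is the first-order condition, and it is an
equality when $\tau_v>0$. The second then follows from
$h(b,s)=\min\{\abs b,s\}^2+2s(\abs b-s)_+$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
We fix a large $B$, then a large $\Lambda$, and then a small
$\eta\in(0,1/B)$, all independent of $n$ and $p$. Every $o(1)$ below is
uniform in $A$.

Call an entry \emph{large} if its absolute value exceeds $\eta M$. This has
probability $\theta\sim\eta^{-q}/p$. Split $Z_i=Z_i^{\rm s}+Z_i^{\rm l}$
into its small and large entries, and define the row weights
\[
 \omega_i:=\min\{B,\,M/\norm{Z_i}_\infty\}.
\]
Then $\omega_i\abs{X_{ij}}\le M$. Because $\eta<1/B$, the weight $\omega_i$
is a function of $Z_i^{\rm l}$ alone. Let $\rho:=\Lambda w_x/\sqrt n$ and
$T:=(A-A)\cap\rho B_2^p$. By (T2), $A$ has a $\rho$-net $\cN$ with
$\log\abs\cN\le Cn/\Lambda^2$.

\emph{Step 1: the large entries.} Let $N_j$ count the large entries of
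column $j$. Then
\[
 U:=\sup_{u\in A}\sum_i\omega_i\phi_B(\ip{Z_i^{\rm l}}u)
 \le M\sup_{u\in A}\sum_jN_j\abs{u_j}.
\]
The indicators $\delta_j:=\one_{\{N_j\ge1\}}$ are independent, with mean
$\vartheta\le n\theta$ and $\vartheta\sim n\theta$. Realize their joint law
as that of $\one_{\{g_j>s_0\}}$, where $s_0\sim\sqrt{2\log(p/n)}$. Then
\[
 \E[g_j\mid\delta_j]=s_1(\delta_j-\vartheta),\qquad
 s_1:=\frac{\E[g_j\mid g_j>s_0]}{1-\vartheta}\ge s_0 .
\]
Jensen's inequality and (T4) give
$\E\sup_{u\in A}\sum_j(\delta_j-\vartheta)\abs{u_j}\le w(A)/s_0$. The two
remaining terms are small: $\vartheta\norm u_1\le n\theta\sqrt p$, and
\[
 \E\sum_j(N_j-\delta_j)^2\le p\,\E N_1(N_1-1)\le p(n\theta)^2.
\]
Therefore $\E U\le Mw_x/s_0+2Mn\theta\sqrt p=(x+o(1))n$. By (T5), with
probability tending to one,
\begin{equation}\label{eq:U}
 U\le(x+o(1))n .
\end{equation}

\emph{Step 2: the small entries.} We apply Lemma~\ref{lem:osc} to
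$\zeta:=\xi\one_{\{\abs\xi\le\eta M\}}$ with $K:=2\eta M/\sqrt L$. Clearly
$\abs\zeta\le K\sqrt L$, and eventually $K\ge\sqrt n$. For an admissible
pair, $K\sqrt{y/k}\ge2\eta My/L$. If $y\ge L/2$, the probability in
\eqref{eq:tailhyp} is thus zero. If $y<L/2$, it is $O(L^q/p)$, which is
eventually smaller than $(enp)^{-1/2}=e^{-L/2}/n$. So the lemma applies.
Together with (T5), it shows that, with probability tending to one,
\begin{equation}\label{eq:W}
 W:=\sup_{t\in T}\sum_i\phi_B(\ip{Z_i^{\rm s}}t)\le C\eta(2+\Lambda)xn,
\end{equation}
where $C$ is absolute.

\emph{Step 3: the net.} For $\pi\in\cN$, put
\[
 Y_i(\pi):=h\bigl(\phi_B(\ip{Z_i^{\rm s}}\pi),\tau_\pi\omega_i\bigr)
 \in[0,B^2].
\]
Form $\bar Z_i$ by replacing each large entry of $Z_i$ with an independent
copy of $\xi$ conditioned to be small. Then $\bar Z_i$ is independent of
$Z_i^{\rm l}$, and hence of $\omega_i$. By symmetry, for every unit $\pi$,
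\[
 \E\ip{\bar Z_i-Z_i^{\rm s}}\pi^2\le\frac\theta{1-\theta}=o(1),\qquad
 \E\ip{Z_i-Z_i^{\rm s}}\pi^2=\E\xi^2\one_{\{\abs\xi>\eta M\}}=o(1).
\]
Also, $\omega_i$ is bounded and converges in law to $\min\{\Omega,B\}$. By
\eqref{eq:hder}, uniformly in $\pi$,
\[
 \E Y_i(\pi)=\E h\bigl(\phi_B(S_\pi),\tau_\pi\min\{\Omega,B\}\bigr)+o(1).
\]
Again by \eqref{eq:hder}, removing the two truncations changes the
expectation on the right by at most
\[
 2\tau_\pi\bigl(\E\Omega\;\E(\abs{S_\pi}-B)_+
 +\E\abs{S_\pi}\;\E(\Omega-B)_+\bigr)\le\frac2{xB}.
\]
Choose $B\ge8/(x\eps)$. Then
$\E Y_i(\pi)\ge\Psi(x)+2\tau_\pi x-\eps/4-o(1)$. By (T5) and a union bound,
\begin{equation}\label{eq:net}
 \sum_iY_i(\pi)\ge\bigl(\Psi(x)+2\tau_\pi x-\eps/2-o(1)\bigr)n
 \quad\text{for all }\pi\in\cN,
\end{equation}
except with probability $\exp(Cn/\Lambda^2-\eps^2n/(8B^4))$. Choose
$\Lambda$ so that this tends to zero.

\emph{Step 4: conclusion.} Let $u\in A$, and choose $\pi\in\cN$ with
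$u-\pi\in T$. Put $b_i:=\phi_B(\ip{Z_i^{\rm s}}u)$ and
$z_i:=\phi_B(\ip{Z_i^{\rm l}}u)$. The function $\phi_B$ is even and
$1$-Lipschitz, so \eqref{eq:huber} gives
\[
 \ip{Z_i}u^2\ge(b_i-z_i)^2
 \ge h(b_i,\tau_\pi\omega_i)-2\tau_\pi\omega_iz_i .
\]
By \eqref{eq:hder},
$h(b_i,\tau_\pi\omega_i)\ge Y_i(\pi)-2B\phi_B(\ip{Z_i^{\rm s}}{u-\pi})$.
Summing over $i$ and using \eqref{eq:U}--\eqref{eq:net},
\[
 \norm{Xu}_2^2\ge\sum_iY_i(\pi)-2BW-2\tau_\pi U
 \ge\bigl(\Psi(x)-\eps/2-2CB\eta(2+\Lambda)x-o(1)\bigr)n .
\]
A sufficiently small $\eta$ completes the proof.
\end{proof}

\subsection{Power laws: a matching cone and completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii) and (iii)]
We have $2s\abs b-s^2\le h(b,s)\le2s\abs b$. For $x<x_*$, the lower bound
gives $\Psi(x)\ge(x_*-x)^2/\E\Omega^2>0$.

Choose a unit vector $v\in\R^k$ and numbers $0<x'<x''<x$ with
$\Psi_v(x')\le\Psi(x)+\eps/2$. Let $\tau$ be a maximizer for $\Psi_v(x')$.
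If $x>x_*$, choose $v$ and $x'$ so that $\E\abs{S_v}\,\E\Omega<x'$. The
upper bound on $h$ then gives $\tau=0$ and $\Psi_v(x')=0$.

Place $v$ on the first $k$ coordinates. In the space of the other $p-k$
coordinates, let $B_1,B_2,B_*$ be the unit balls of the three norms, and fix
a symmetric polytope $\Pi$ with $B_2\subset\Pi\subset2B_2$. With
$\delta:=x''n/M$ and $a:=(\log p)^{1/4}$, define
\[
 T:=\Bigl(\delta B_1\cap\frac{a\delta}{\sqrt n}\Pi\Bigr)+a\delta B_*,\qquad
 A:=\cone(v+T)\cap\Sph^{p-1}.
\]

\emph{The width.} Put $s:=\sqrt{2\log(p/n)}$. We have
\[
 \ip gt\le s\norm t_1+\norm t_2\Bigl(\sum_j(\abs{g_j}-s)_+^2\Bigr)^{1/2},
 \qquad
 \E\sum_j(\abs{g_j}-s)_+^2\le pe^{-s^2/2}=n.
\]
With Lemma~\ref{lem:width}, this gives $w(T)\le\delta(s+5a)$. The set $T$ is
orthogonal to $v$, contains $0$, and has radius at most $3a\delta$. Since
$1-(1+z^2)^{-1/2}\le z$ for $z\ge0$, normalization adds at most $3a\delta$
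to the width. As $a=o(s)$, eventually $w(A)\le\delta(s+8a)\le w_x$.

\emph{The witness.} Let $b:=Xv$. Let $R_i=\abs{X_{iJ_i}}$ be the largest
absolute entry of row $i$ among the last $p-k$ columns; it is independent of
$b_i$. If $R_i\ge1$, set
\[
 \omega_i:=M/R_i,\qquad
 y_i:=\sign(b_i)(\abs{b_i}-\tau\omega_i)_+,\qquad
 t^{(i)}:=y_ie_{J_i}/X_{iJ_i}.
\]
Otherwise set all three to zero. With probability at least $1-ne^{-cp}$,
every $R_i$ is at least $1$.

Since $\Pp(\abs\xi\ge z)\ge cz^{-q}$ for $z\ge1$, we have
$\Pp(\omega_i>z)\le e^{-c'z^q}$ for all $z>0$. Thus $\omega_i\to\Omega$ in
law, and each of its moments stays bounded. Put $t:=\sum_it^{(i)}$.
Chebyshev's inequality and \eqref{eq:kkt}, used at $x'$, give
\[
 \norm t_1\le\frac1M\sum_i\omega_i\abs{y_i}\le(x'+o_{\Pp}(1))\frac nM,\qquad
 \norm{b-y}_2^2=(\Psi_v(x')+o_{\Pp}(1))n .
\]
The vectors $t^{(i)}$ are independent and symmetric, with
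$\E\norm{t^{(i)}}_2^2\le C/M^2$. Arguing as in \eqref{eq:cross},
\[
 \E\norm t_2^2\le Cn/M^2,\qquad \E\norm{Xt-y}_2^2\le Cn^2/M^2 .
\]
Apply Lemma~\ref{lem:clean} to the last $p-k$ columns. With probability
tending to one, it provides $t'$, supported on those columns, with
$Xt'=y-Xt$ and $\norm{t'}_*\le C\norm{Xt-y}_2=O_{\Pp}(\delta)$.

Because $a\to\infty$, we have $t+t'\in T=-T$ with probability tending to
one. The vector $v-t-t'$ then lies in the cone, has norm at least $1$, and
is mapped by $X$ to $b-y$. Hence $\RE(X,A)\le\norm{b-y}_2^2$, which proves
(ii). If $\tau=0$ and every $R_i\ge1$, then $y=b$, which completes (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
The three types of law are doubling, and Appendix~\ref{app:table} computes
$\sigma^2$ for each. Write $N(w,p)=w^2+N'$. Then
\[
 \sigma^2w^2/n\asymp w^2/n+(N'/n)^\nu,
\]
with $\nu=2$ in the first two rows and $\nu=2/a$ in the third. This ratio is
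small if $n\ge CN(w,p)$ and large if $n\le cN(w,p)$. Apply
Theorem~\ref{thm:general}(i) in the first case. In the second, apply
Theorem~\ref{thm:general}(ii) with $P=p$ and $r=w/7$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transition}]
Adding rows shrinks the kernel, so it suffices to consider
$n\sim(1\pm\eps)n_*$. Then $n\log p=o(p^{2/q})$ and
$\log(p/n)\sim(1-1/q)\log p$. It follows that $w_x/w\to(1\pm\eps)x/x_*$.
Apply Theorem~\ref{thm:exact} with $x\in(x_*/(1+\eps),x_*)$ for the plus
sign, and with $x\in(x_*,x_*/(1-\eps))$ for the minus sign.
\end{proof}

\section{Interpretation and limits}

\subsection{Why these quantiles appear}

The following heuristic explains \eqref{eq:sigma}. With probability about
$e^{-ky}$, a column contains $k$ entries of size $s=Q(ke^{-y}/n)$ with
prescribed signs. Admissibility says that there are at least about $n$ such
columns. Each contributes $ks$ toward cancelling a vector whose $\ell_1$
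norm is of order $n$, so coefficients of total mass $n/(ks)$ suffice. The
freedom to place this mass on any fraction $e^{-ky}$ of the coordinates costs
Gaussian width about $(n/(ks))\sqrt{ky}$. A Euclidean ball achieves the
cancellation at width of order $\sqrt n$. The smallest of these costs is
$\sqrt n/\sigma$.

\subsection{Relation to the small-ball method}

The standard small-ball bound involves the mean empirical width of the whole
sample. That quantity is sensitive to rare rows with very large entries,
although additional rows can only increase $\RE$. The proof of
Theorem~\ref{thm:general}(i) discards those rows before estimating any
width. The exact constant requires a finer device: row $i$ receives a weight
inversely proportional to $\norm{Z_i}_\infty$. The mean of the limiting
weight is the factor $\Gamma(1+1/q)$.

\subsection{What the theorems do and do not settle}\label{sec:limits}

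\begin{enumerate}[(a)]
\item \emph{Worst-case sets.} Optimality is over all sets of a given width.
A particular descent cone may need fewer rows.
\item \emph{Entry laws.} We assume i.i.d.\ entries of finite variance. In
this class, with $\mu$ bounded below, failure at constant width can persist
up to $n\asymp\sqrt{p/\log p}$ and no further (Appendix~\ref{app:laws}).
This is the range reached with dependent coordinates in \cite{Fu}.
\item \emph{Probabilities.} We have not optimized the probability of the
kernel event. The dependent examples of \cite{Zhao,Fu} are stronger in this
respect.
\item \emph{Exact constants.} Theorem~\ref{thm:exact} requires symmetric
power-law tails and $\sigma\to\infty$. Elsewhere our results hold up to
constant factors.
\end{enumerate}

\section{Conclusion}

For i.i.d.\ designs, the failure of the Gaussian-width bound is measured by
one explicit function of the entry quantiles. Inserting that function
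restores the bound for every set, and the cones over a sorted $\ell_1$ ball
show that no smaller order is possible. For power laws the worst case has an
exact limit and a sharp transition. We leave open the exact constant in the
crossover range $n\log p\asymp p^{2/q}$ and for Weibull tails.

\section{Disclosure}

This manuscript was written by Claude, an AI system made by Anthropic. Its
proofs have not been independently refereed.

\appendix
\section{Supplementary calculations}

\subsection{The inflation factors in Corollary~\ref{cor:table}}
\label{app:table}

Constants here depend on the law. By monotonicity, the assumed upper bounds
on $Q$ extend to all $\theta\le1/e$.

Suppose that $Q(\theta)\asymp\theta^{-1/q}$. Since $1\le k\le L/y$, the
expression in \eqref{eq:sigma} is at most
\[
 \frac{CL}{n}\,\frac{(ne^y)^{2/q}}{y^2}\le\frac{C'p^{2/q}}{nL}
 \qquad(1\le y\le L).
\]
The pair $(1,L)$ attains this order. If $n\le p^{2/q}$, then
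$L\asymp\log p$. Otherwise the term is bounded, whether it is written with
$L$ or with $\log p$.

Now suppose that $Q(\theta)\asymp\log^{1/a}(1/\theta)$ with $a\le2$. The
expression in \eqref{eq:sigma} is at most
\[
 \frac{Ck}{ny}\bigl(y^{2/a}+\log^{2/a}(n/k)\bigr)
 \le C'\Bigl(1+\frac{k^{2-2/a}L^{2/a-1}}n\Bigr).
\]
For $a\le1$ the last term is largest at $k=1$, and the pair $(1,L)$ attains
its order. For $a\ge1$ it is at most $(L/n)^{2/a-1}$, and the pair $(n,L/n)$
attains this order whenever $L/n$ is large. Finally, $L\asymp\log p$ if
$n\le\sqrt p$, and all these terms are bounded if $n>\sqrt p$.

\subsection{Two extreme laws}\label{app:laws}

\emph{The largest inflation.} Let $\xi$ be symmetric with
\[
 \abs\xi=c_p\max\bigl\{1,\min\{\sqrt p,\,1/(\sqrt p\,U)\}\bigr\},
\]
where $U$ is uniform on $(0,1)$ and $c_p\in[1/\sqrt3,1]$ normalizes the
variance. This law is $2$-doubling, with $\mu\ge1/\sqrt3$ and
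$Q(1/(ep))=c_p\sqrt p$. Thus $\sigma^2\ge p/(3nL)$, which matches
\eqref{eq:sigmamax}. By Theorem~\ref{thm:general}(ii), the set $A_{p,1/4}$,
whose width is less than $2$, meets the kernel with probability at least
$0.99$ when $n\le c\sqrt{p/\log p}$. Conversely,
Theorem~\ref{thm:general}(i) and \eqref{eq:sigmamax} show that for every
law, $n\ge C(\mu)\sqrt{p/\log p}$ rows suffice for any set of width at most
$2$.

\emph{Why irregular laws need a larger dimension.} Let $\xi$ be symmetric,
with $\abs\xi=\sqrt p$ with probability $1/(ep)$. Otherwise let $\abs\xi$ be
the constant, of order one, that makes $\E\xi^2=1$. Then
$\sigma^2\ge p/(nL)$. However, with probability at least $1-e^{-cn}$, at
least half of the rows of the $n\times p$ matrix contain no entry of size
$\sqrt p$. These rows are a fixed multiple of Rademacher vectors, for which
$\sigma=1$. So \eqref{eq:colt} holds with absolute constants in dimension
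$p$, and parts (ii) and (iii) of Theorem~\ref{thm:general} cannot hold with
$P=p$ for all laws.

\end{document}
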